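# A short proof of the distinguishability formulas for random states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kudler-Flam, Narovlansky and Ryu computed the relative entropy, the Petz and sandwiched Rényi relative entropies, the fidelities and the trace distance between the reduced states of two independent Haar random vectors. We give an elementary proof of their formulas in the limit $d_A,d_B\to\infty$ with $d_A/d_B\to c\in(0,\infty)$. Relative entropies of order $\alpha\ge1$ are treated for $c<1$, and are infinite when $d_A>d_B$. The proof rests on one rank-one identity and on measuring an area in two ways. It uses no replicas, no asymptotic freeness and no eigenvalue density. It gives convergence in $L^1$, and it shows that the limiting trace distance at ratio $c$ equals the limiting root fidelity at ratio $2/c$.

## 1 Introduction and summary of results

How much of a quantum system must one see in order to tell two of its states apart? In information theory the answer fixes the error rates of hypothesis testing. The same question underlies thermalization, where a subsystem forgets its initial state, and black hole evaporation, where the radiation must eventually remember it. The basic model in all three settings is a pair of independent random pure states on $\mathcal H_A\otimes\mathcal H_B$, observed on $A$ alone.

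Kudler-Flam, Narovlansky and Ryu [1], extending Ref. [2], solved this model at large dimensions with fixed ratio $c=d_A/d_B$. Their central result is a hypergeometric formula for the Petz Rényi relative entropy, with companions for the other standard measures. Their first derivation counts non-crossing permutations and continues the answer away from integer replica numbers. Their second, like the earlier treatments of equal dimensions [3] and of the trace distance [4], starts from the Marchenko–Pastur law and asymptotic freeness. For the Uhlmann fidelity and the trace distance, it then solves a cubic equation, extracts a density and integrates it. Some averages are also known at finite size [5–7], through exact joint densities.

We avoid these steps by changing the independent variable. For a positive matrix $P$, let $u$ be the normalized trace of $P/(P+\lambda)$. A fractional moment of $P$ is an area under the graph of $u$ against a power of $\lambda$. Solving for $u$ leads to radicals, but $\lambda$ is an explicit function of $u$, and an area can be measured along either axis. For a Wishart matrix one finds in the limit
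$$\lambda=(1-u)(1-cu)/u,$$
and the area is Euler's integral for the hypergeometric function of Ref. [1]. The Uhlmann fidelity costs one more factor of $1-cu$.

The two ingredients are not new. Removing one rank-one term from a resolvent is the classical approach to sample covariance matrices [8–10]. The area formula is Lemma 10 of Haagerup and Möller [11], where it is written with Voiculescu's $S$-transform [12]. Our contribution is to join them directly, so that nothing between the Gaussian matrix and the final integral has to be solved or counted. Both are proved below.

In Section 2 we fix the definitions. In Section 3 we state the theorem, set up the two ingredients, and evaluate each measure in turn. Appendix A bounds the extreme eigenvalues, and Appendix B passes from typical values to ensemble averages.

## 2 Distinguishability measures

**Relative entropies.** The relative entropy is $D=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. For $\alpha>0$, $\alpha\neq1$, put $p=(1-\alpha)/\alpha$ and
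$$Q_\alpha=\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha},\qquad \tilde Q_\alpha=\operatorname{Tr}\big(\sigma^{p/2}\rho\,\sigma^{p/2}\big)^\alpha .$$
The Petz and sandwiched Rényi relative entropies are
$$D_\alpha=\frac{\log Q_\alpha}{\alpha-1},\qquad \tilde D_\alpha=\frac{\log \tilde Q_\alpha}{\alpha-1}.$$
We regard $D$ as having order $\alpha=1$. The entropies of order $\alpha\ge1$ are infinite unless the support of $\sigma$ contains that of $\rho$. We use the standard inequalities
$$D\ge0,\qquad 0\le\tilde D_\alpha\le D_\alpha, \tag{2.1}$$
which are instances of the Klein, Hölder and Araki–Lieb–Thirring [13] inequalities.

**Fidelities and distances.** The Holevo fidelity, Uhlmann fidelity, Chernoff distance and trace distance are
$$F_H=Q_{1/2}^2,\qquad F=\tilde Q_{1/2}^2,\qquad \xi=-\inf_{0<\alpha<1}\log Q_\alpha,\qquad T=\tfrac12\operatorname{Tr}|\rho-\sigma| .$$

## 3 Distinguishing random states

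Write $m=d_A$, $n=d_B$ and $\operatorname{tr}=\frac1m\operatorname{Tr}$. Let $X,Y$ be independent $m\times n$ matrices with independent centered complex Gaussian entries of variance $1/n$. A normalized Gaussian vector is Haar random, so the two reduced states are
$$\rho=\frac{W}{\operatorname{Tr}W},\qquad\sigma=\frac{V}{\operatorname{Tr}V},\qquad\text{where } W=XX^\dagger,\quad V=YY^\dagger .$$
Two functions appear in the answer:
$$M_c(s)=\begin{cases}{}_2F_1(1-s,-s;2;c),&c\le1,\\ c^{s-1}\,{}_2F_1(1-s,-s;2;1/c),&c>1,\end{cases}$$
$$\Phi(c)=\begin{cases}1-\dfrac c4,&c\le1,\\[2mm] \dfrac1{2\pi}\left[(4-c)\arcsin\dfrac1{\sqrt c}+\dfrac{(c+2)\sqrt{c-1}}{c}\right],&c>1.\end{cases}$$

**Theorem.** *Let $m,n\to\infty$ with $m/n\to c\in(0,\infty)$. Call $\alpha$ admissible if $0<\alpha<1$, or if $\alpha>1$ and $c<1$. The following limits hold in $L^1$, hence both in probability and for ensemble averages.*

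*(i) If $c<1$, then $D\to1+\frac c2+\left(\frac1c-1\right)\log(1-c)$.*

*(ii) For admissible $\alpha$,*
$$Q_\alpha\to M_c(\alpha)M_c(1-\alpha),\qquad D_\alpha\to\frac{\log\left[M_c(\alpha)M_c(1-\alpha)\right]}{\alpha-1}. \tag{3.1}$$
*For every $c$, $F_H\to M_c(\frac12)^4$ and $\xi\to-2\log M_c(\frac12)$.*

*(iii) For admissible $\alpha$, $\tilde Q_\alpha\to\tilde q_\alpha$ and $\tilde D_\alpha\to(\log\tilde q_\alpha)/(\alpha-1)$. The constant $\tilde q_\alpha$ is given by (3.11) when $\alpha<1$, and by (3.13) at $s=\alpha$ when $c<1$. For $c<1$ and integer $\alpha\ge2$,*
$$\tilde q_\alpha=\sum_{k=1}^\alpha\frac{c^{k-1}}{k}\binom{\alpha}{k-1}\sum_{\substack{i_1+\dots+i_k=\alpha\\ i_j\ge1}}\ \prod_{j=1}^kM_c(i_jp). \tag{3.2}$$
*For fixed $\alpha$,*
$$\tilde q_\alpha=\begin{cases}1+\alpha(\alpha-1)c+O(c^2),&c\to0,\\[1mm] \dfrac{\Gamma(2\alpha+1)}{\Gamma(\alpha+1)\Gamma(\alpha+2)}\,c^{-\alpha}\big(1+O(1/c)\big),&c\to\infty,\ \alpha<1.\end{cases} \tag{3.3}$$

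*(iv) For every $c$, $F\to\Phi(c)^2$ and $T\to\Phi(2/c)$.*

*If $m>n$, the entropies of order $\alpha\ge1$ are almost surely infinite.*

The last assertion is immediate: the two supports are independent uniformly random $n$-dimensional subspaces, so they almost surely differ.

In the rest of this section, limits and $o(1)$ terms for random variables are in probability. Appendix B upgrades them to $L^1$. By the law of large numbers, $\operatorname{tr}W$ and $\operatorname{tr}V$ tend to $1$. We may therefore replace $\rho,\sigma$ by $W/m,V/m$, using scaling for the entropies and the triangle inequality for $T$. Appendix A gives a constant $K$ such that, with probability tending to one,
$$\|W\|\le K,\qquad\text{and}\qquad\|W^{-1}\|\le K\ \text{ if }c<1 .$$

**Moments as areas.** Let $P\ge0$ be a random $m\times m$ matrix with $\|P\|\le L$, with probability tending to one, for some constant $L$. We say that $P$ has *limiting spectrum* $\mu$ if $\operatorname{tr}f(P)\to\int f\,d\mu$ for every continuous $f$. If $\|P^{-1}\|$ obeys such a bound too, then $\mu$ is supported away from zero and $f$ may be singular there.

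A limiting spectrum exists as soon as $\operatorname{tr}\frac{P}{P+\lambda}$ tends to a constant for each $\lambda>0$. Indeed, expanding in $1/\lambda$ shows that the closed span of $1$ and the functions $x/(x+\lambda)$ contains all polynomials, so it is all of $C[0,L]$. The limits then define a positive functional, that is, a measure.

For $\mu\ne\delta_0$, the function
$$u_\mu(\lambda)=\int\frac{x}{x+\lambda}\,d\mu(x),\qquad\lambda>0,$$
decreases continuously from $r_\mu=\mu((0,\infty))$ to $0$. Let $\Lambda_\mu$ be its inverse. For $0<s<1$, the beta integral gives $x^s=\frac{\sin\pi s}{\pi s}\int_0^\infty\frac{x}{x+\lambda}\,d(\lambda^s)$. Integrate over $\mu$ and measure the area along the other axis:
$$\int x^s\,d\mu=\frac{\sin\pi s}{\pi s}\int_0^\infty u_\mu(\lambda)\,d(\lambda^s)=\frac{\sin\pi s}{\pi s}\int_0^{r_\mu}\Lambda_\mu(u)^s\,du . \tag{3.4}$$

**Removing one vector.** Let $x\in\mathbb C^d$ have independent complex Gaussian entries of variance $1/n$. For a fixed matrix $Z$, expanding the square gives
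$$\mathbb E\left|x^\dagger Zx-\tfrac1n\operatorname{Tr}Z\right|^2=\tfrac1{n^2}\operatorname{Tr}Z^\dagger Z. \tag{3.5}$$

Consider $H=\sum_ja_jx_jx_j^\dagger$, where the $x_j$ are $O(n)$ independent copies of $x$, $d=O(n)$, and the $a_j$ are bounded real numbers. Fix $z\ne0$. We assume either that $z>0$ and all $a_j\ge0$, or that $z$ is purely imaginary. Put
$$G=(z+H)^{-1},\qquad g=\tfrac1n\operatorname{Tr}G,\qquad w_j=a_jx_j^\dagger Gx_j .$$
Let $G_j$ be $G$ with the $j$th term of $H$ deleted, and put $q_j=x_j^\dagger G_jx_j$. Both $G$ and $G_j$ have norm at most $1/|z|$, and
$$G=G_j-a_jG_jx_jx_j^\dagger G .$$

This identity gives $w_j=a_jq_j(1-w_j)$. It also gives $|\operatorname{Tr}G-\operatorname{Tr}G_j|\le|a_j|\,\|x_j\|^2/|z|^2$. Since $G_j$ is independent of $x_j$, (3.5) then shows that $\mathbb E|q_j-g|^2=O(1/n)$. Also $\mathbb E|w_j|^2=O(1)$. By Cauchy–Schwarz, $\epsilon_j=a_j(q_j-g)(1-w_j)$ satisfies $\mathbb E|\epsilon_j|=O(n^{-1/2})$, uniformly in $j$. We have obtained
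$$(1+a_jg)\,w_j=a_jg+\epsilon_j,\qquad \frac1n\sum_jw_j=\frac1n\operatorname{Tr}HG=\frac dn-zg . \tag{3.6}$$

**Lemma.** *Let $R\ge0$ be independent of $X$, with limiting spectrum $\nu\neq\delta_0$. Then $P=R^{1/2}WR^{1/2}$ has a limiting spectrum $\mu$, with $r_\mu=\min(r_\nu,1/c)$ and*
$$\Lambda_\mu(u)=(1-cu)\,\Lambda_\nu(u). \tag{3.7}$$

*Proof.* Condition on $R$, on the event that its norm is bounded, and work in its eigenbasis. Then $H=X^\dagger RX$ has the form above, with $d=n$ and with the eigenvalues of $R$ as the $a_j$. It has the same nonzero eigenvalues as $P$. Take $z=\lambda>0$, divide the first equation of (3.6) by $1+a_jg\ge1$, and sum over $j$:
$$\frac mn\operatorname{tr}\frac{P}{P+\lambda}=1-\lambda g=\frac mn\operatorname{tr}\frac{gR}{1+gR}+o(1).$$

Fix $0<u<\min(r_\nu,1/c)$, and choose $\kappa=\Lambda_\nu(u)$ and $\lambda=(1-cu)\kappa$. The function
$$y\mapsto\lambda y-1+\frac mn\operatorname{tr}\frac{yR}{1+yR}$$
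has slope at least $\lambda$ on $y\ge0$. It is $o(1)$ at $y=g$. At $y=1/\kappa$ it tends to $(1-cu)-1+cu=0$. Hence $g\to1/\kappa$, and so $\operatorname{tr}\frac P{P+\lambda}\to u$. As $u$ varies, $\lambda$ takes every positive value. $\square$

**One state.** Take $R=\mathbb 1$, for which $\Lambda_\nu(u)=(1-u)/u$. The Lemma says that $W$ has a limiting spectrum $\mu_c$ with
$$\Lambda_{\mu_c}(u)=\frac{(1-u)(1-cu)}u,\qquad0<u<\min(1,1/c). \tag{3.8}$$
For $0<s<1$, the area formula becomes
$$\int x^s\,d\mu_c=\frac{\sin\pi s}{\pi s}\int_0^{\min(1,1/c)}u^{-s}(1-u)^s(1-cu)^s\,du=M_c(s). \tag{3.9}$$
For $c\le1$ the last equality is Euler's integral for ${}_2F_1$, since $\Gamma(1-s)\Gamma(1+s)=\pi s/\sin\pi s$. For $c>1$, substitute $u=v/c$. When $c<1$, the measure $\mu_c$ is supported in $[1/K,K]$, so $\int x^s\,d\mu_c$ and $M_c(s)$ are both entire in $s$. They therefore agree for all $s$.

**Two states.** Let $v\in\mathbb C^m$ be a uniform unit vector. The length and direction of a Gaussian vector are independent, so (3.5), applied to the traceless part of $Z$, gives
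$$\mathbb E\,|v^\dagger Zv-\operatorname{tr}Z|^2\le\|Z\|^2/m .$$
In the eigenbasis of $W$, the trace $\operatorname{tr}f(W)h(V)$ is the average of $f(W)_{ii}\,h(V)_{ii}$. By unitary invariance, given $W$ and the spectrum of $V$, each $h(V)_{ii}$ is distributed as $v^\dagger h(V)v$. Replacing all these entries by $\operatorname{tr}h(V)$ thus costs at most $\|f(W)\|\,\|h(V)\|/\sqrt m$ in conditional $L^2$ norm. Therefore
$$\operatorname{tr}f(W)h(V)\to\int f\,d\mu_c\int h\,d\mu_c \tag{3.10}$$
for continuous $f,h$, which may be singular at zero if $c<1$. The corresponding factorization of averages appears in Refs. [5, 6].

### 3.1 Relative entropy

For $c<1$, equations (3.9) and (3.10) give
$$D=\operatorname{tr}W\log W-\operatorname{tr}W\log V+o(1)\to M_c'(1)-M_c'(0).$$
Differentiating $M_c(s)=\sum_{k\ge0}\frac{(1-s)_k(-s)_k}{k!\,(k+1)!}c^k$ term by term,
$$M_c'(1)=\frac c2,\qquad-M_c'(0)=\sum_{k\ge1}\frac{c^k}{k(k+1)}=1+\Big(\frac1c-1\Big)\log(1-c).$$
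This proves (i), the formula of Ref. [2]. As $c\uparrow1$ it approaches the value $3/2$ found in Ref. [3].

### 3.2 Petz Rényi relative entropy and Chernoff distance

Taking $f(x)=x^\alpha$ and $h(x)=x^{1-\alpha}$ in (3.10) gives (3.1). Setting $\alpha=\frac12$ gives $F_H$.

For the Chernoff distance, note that $Q_\alpha$ is a positive combination of exponentials in $\alpha$, so $\ell(\alpha)=\log Q_\alpha$ is convex. Hence, for $0<\delta<\frac12$,
$$0\le\ell(\tfrac12)-\inf_{0<\alpha<1}\ell(\alpha)\le\frac1{2\delta}\max_\pm\left|\ell(\tfrac12\pm\delta)-\ell(\tfrac12)\right| .$$
The limit of $\ell$ is smooth and symmetric about $\frac12$. The right side therefore vanishes when $n\to\infty$ and then $\delta\to0$. This completes (ii).

### 3.3 Sandwiched Rényi relative entropy and Uhlmann fidelity

Let $\alpha$ be admissible. Then $R=V^p$ has limiting spectrum $\nu$, the law of $y^p$ for $y\sim\mu_c$. The Lemma gives $\tilde Q_\alpha\to\tilde q_\alpha=\int x^\alpha\,d\mu$, with $\mu$ as in (3.7). For $\alpha<1$, the area formula reads
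$$\tilde q_\alpha=\frac{\sin\pi\alpha}{\pi\alpha}\int_0^{\min(1,1/c)}\big[(1-cu)\Lambda_\nu(u)\big]^\alpha\,du . \tag{3.11}$$

At $\alpha=\frac12$ we have $p=1$, so $\Lambda_\nu$ is (3.8) and
$$\sqrt F\to\frac2\pi\int_0^{\min(1,1/c)}(1-cu)\sqrt{\frac{1-u}{u}}\,du=\Phi(c). \tag{3.12}$$
The substitution $u=\sin^2\varphi$ evaluates the integral. In Ref. [1] this quantity is left as an integral against a density built from the roots of a cubic. At $c=1$ we recover the value $3/4$ of Ref. [3].

**All orders when $c<1$.** Now $\nu$ is supported in an interval $[1/L,L]$, and $\mu$ is also supported away from zero. Let $a_1,\dots,a_k$ be independent with law $\nu$. Let $\theta$ be an independent uniform point of the probability simplex in $\mathbb R^k$, and put
$$E_k(s)=\mathbb E\left[a_1\cdots a_k\,(\theta\cdot a)^{s-k}\right].$$
Feynman's parameter formula states that $(b_1\cdots b_k)^{-1}=\mathbb E_\theta(\theta\cdot b)^{-k}$ for $b_i>0$. It gives $E_k(0)=1$, and hence $|E_k(s)|\le L^{|\operatorname{Re}s|}$. It also gives
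$$u_\nu(\lambda)^k=\mathbb E\left[a_1\cdots a_k\,(\theta\cdot a+\lambda)^{-k}\right].$$

For $0<s<1$, exchanging the axes as in (3.4) and evaluating a beta integral yields
$$\frac{\sin\pi s}{\pi s}\int_0^1u^{k-1}\Lambda_\nu(u)^s\,du=\frac{\sin\pi s}{\pi k}\int_0^\infty\lambda^{s-1}u_\nu(\lambda)^k\,d\lambda=\frac{(-1)^{k-1}}k\binom{s-1}{k-1}E_k(s).$$
Insert (3.7) in (3.4) and expand $(1-cu)^s$, whose series converges uniformly on $[0,1]$:
$$\int x^s\,d\mu=\sum_{k\ge1}\frac{c^{k-1}}k\binom s{k-1}\binom{s-1}{k-1}E_k(s). \tag{3.13}$$
The binomial coefficients grow at most polynomially in $k$, locally uniformly in $s$. Both sides are therefore entire, and (3.13) holds for every $s$.

For integer $s=\alpha$, the sum stops at $k=\alpha$. The simplex moments $\mathbb E\prod_j\theta_j^{l_j}=(k-1)!\prod_jl_j!\,/\,(k-1+\sum_jl_j)!$ turn $\binom{\alpha-1}{k-1}E_k(\alpha)$ into the inner sum of (3.2). Collecting the terms of (3.2) that differ only in order produces the Kreweras numbers of Ref. [1].

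**Small $c$.** For $c\le\frac12$, the interval $[1/K,K]$ can be chosen independently of $c$. The terms with $k\ge3$ in (3.13) then total $O(c^2)$. The first term is
$$E_1(\alpha)=M_c(1-\alpha)=1+\tfrac12\alpha(\alpha-1)c+O(c^2).$$
The second is $\frac12\alpha(\alpha-1)c\,E_2(\alpha)$. By (3.9), $\mu_c$ has mean $1$ and variance $c$, so Taylor expansion in $y_1,y_2$ about $(1,1)$, where $a_i=y_i^p$, gives $E_2(\alpha)=1+O(c)$. This proves the first line of (3.3).

**Large $c$, with $\alpha<1$.** By (3.8), $\Lambda_{\mu_c}(u)=c\,\Lambda_{\mu_{1/c}}(cu)$. Away from zero, $\mu_c$ is thus $1/c$ times the law of $cy$ with $y\sim\mu_{1/c}$, and
$$c\,u_\nu(c^p\lambda)=\mathbb E\,\frac{y^p}{y^p+\lambda}.$$
The fraction is concave in $y^p$ and convex in $y^{-p}$. By Jensen's inequality, its mean lies between the values of $b/(b+\lambda)$ at $b=1/M_{1/c}(-p)$ and at $b=M_{1/c}(p)$ (compare Lemma 4 of Ref. [11]). Both choices of $b$ are $1+O(1/c)$. Hence, uniformly in $u$,
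$$\Lambda_\nu(u)=c^p\,\frac{1-cu}{cu}\,\big(1+O(1/c)\big).$$
With $v=cu$, (3.11) becomes $c^{-\alpha}\frac{\sin\pi\alpha}{\pi\alpha}\int_0^1v^{-\alpha}(1-v)^{2\alpha}dv$, up to a factor $1+O(1/c)$. This is the second line of (3.3), and (iii) is proved.

### 3.4 Trace distance

Apply (3.6) to $H=W-V$, with $d=m$ and $z=it$, $t>0$. There are $n$ coefficients $a_j=1$ and $n$ coefficients $a_j=-1$. Multiplying the first equation by the bounded factor $1-a_jg$ and summing gives
$$(1-g^2)(c-itg)=-2g^2+o(1).$$
In terms of $\gamma=ig=\frac1n\operatorname{Tr}(t-iH)^{-1}$, which has positive real part, this is
$$2\gamma^2-(1+\gamma^2)(c-t\gamma)=o(1). \tag{3.14}$$

Once more we choose $u$ first. For $0<u<\min(1,2/c)$, set
$$\gamma_0=\sqrt{\frac{cu}{2-cu}},\qquad t=\frac{c(1-u)}{\gamma_0}.$$
As $u$ varies, $t$ takes every positive value. The left side of (3.14) factors as
$$t\,(\gamma-\gamma_0)\left(\gamma^2+\frac{u}{(1-u)\gamma_0}\,\gamma+\frac1{1-u}\right).$$
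The quadratic has positive coefficients, so its roots lie in the open left half-plane. It follows that $\gamma\to\gamma_0$, and
$$\operatorname{tr}\frac{H^2}{H^2+t^2}=1-\frac nm\,t\operatorname{Re}\gamma\to u .$$

Thus $H^2$ has a limiting spectrum with $\Lambda(u)=t^2$. The area formula at $s=\frac12$ gives
$$T=\tfrac12\operatorname{tr}|H|+o(1)\to\frac1\pi\int_0^{\min(1,2/c)}(1-u)\sqrt{\frac{c(2-cu)}u}\,du .$$
The substitution $u=2v/c$ turns this into the integral (3.12) with $c$ replaced by $2/c$. Together with (3.12), this proves (iv).

Written out, $\Phi(2/c)$ is the formula of Ref. [4] used in Ref. [1]. It equals $1-\frac1{2c}$ for $c\ge2$, and $\frac14+\frac1\pi$ at $c=1$, in agreement with Ref. [3].

## 4 Discussion

Every limit above comes from (3.4), (3.5) and (3.6). The measure $\mu_c$ is the Marchenko–Pastur law, but its density is never needed. In the language of free probability, $\Lambda_\mu(u)=(1-u)/(uS_\mu(-u))$, and the Lemma is a case of the multiplicativity of the $S$-transform [12].

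We are not aware of earlier statements of the closed form (3.12) for general $c$, of the series (3.13) at non-integer order, or of the relation between $T$ and $F$. A finite-dimensional explanation of that relation would be welcome.

The theorem does not treat orders $\alpha\ge1$ at the boundary $c=1$, where finiteness depends on the sign of $d_B-d_A$. Nor does it describe fluctuations; for the variance of the relative entropy, see Ref. [14]. The applications in Ref. [1] to black holes, tensor networks and eigenstate thermalization involve further modelling, which we have not revisited.

## A Extreme eigenvalues

We test the matrix on a random vector, a device found in Refs. [15, 16]. Let $P\ge0$ have a unitarily invariant law, let $\psi$ be a top eigenvector, and let $v$ be an independent uniform unit vector. Then $v^\dagger Pv\ge\|P\|\,|\psi^\dagger v|^2$ and $\mathbb E|\psi^\dagger v|^{2k}=\binom{m+k-1}k^{-1}$. Since $v^\dagger Pv$ has the law of $P_{11}$,
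$$\mathbb E\|P\|^k\le2^{m+k}\,\mathbb EP_{11}^k .$$

Take $P=W$ and $k=n$. The variable $nW_{11}$ is gamma distributed with shape $n$, so $\mathbb EW_{11}^n=n(n+1)\cdots(2n-1)/n^n\le2^n$.

For $m<n$, take $P=W^{-1}$ and $k=n-m$. Here $1/P_{11}$ is the squared distance from the first row of $X$ to the span of the other rows. Thus $n/P_{11}$ is gamma distributed with shape $k+1$, and $\mathbb EP_{11}^k=n^k/k!\le e^n$. We conclude that
$$\mathbb E\|W\|^n\le2^{m+2n},\qquad\mathbb E\|W^{-1}\|^{n-m}\le(2e)^n .$$

So $\|W\|$, and $\|W^{-1}\|$ when $c<1$, stay bounded in every $L^r$ as $n\to\infty$. By Markov's inequality, the bounds used in Section 3 hold for any $K$ exceeding $2^{c+2}$ and, when $c<1$, also $(2e)^{1/(1-c)}$. For $c\le\frac12$ one may take $K=30$.

## B From typical values to ensemble averages

Convergence in probability together with an $L^2$ bound implies convergence in $L^1$. The gamma variables $\operatorname{tr}W$, $\operatorname{tr}V$ and their inverses stay bounded in every $L^r$. The quantities $F$, $F_H$ and $T$ lie in $[0,1]$.

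Suppose $\alpha\ge1$ and $c<1$. Then $D$ and $D_\alpha$ are at most the logarithm of
$$\|\rho\|\,\|\sigma^{-1}\|=\|W\|\,\|V^{-1}\|\,\frac{\operatorname{tr}V}{\operatorname{tr}W},$$
which is bounded in every $L^r$. By (2.1), this controls $D$, $D_\alpha$, $\tilde D_\alpha$, $Q_\alpha$ and $\tilde Q_\alpha$.

Suppose $\alpha<1$. Then $Q_\alpha$ and $\tilde Q_\alpha$ lie in $[0,1]$. From $\rho^\alpha\ge\|\rho\|^{\alpha-1}\rho$ and $\sigma^{1-\alpha}\ge\|\sigma\|^{-\alpha}\sigma$ we get, uniformly in $\alpha$,
$$\frac1{Q_\alpha}\le\frac{\|\rho\|+\|\sigma\|}{\operatorname{Tr}\rho\sigma}=\left(\|W\|\frac{\operatorname{tr}V}{\operatorname{tr}W}+\|V\|\right)\frac1{\operatorname{Tr}\rho V}.$$
The first factor has bounded mean. In the eigenbasis of $\rho$, the trace $\operatorname{Tr}\rho V$ is a convex combination of the entries $V_{ii}$. Jensen's inequality therefore bounds the mean of the second factor by $\mathbb EV_{11}^{-1}=n/(n-1)$. The positive part of the logarithm of each factor is then bounded in $L^2$, and so is $\xi$. Finally, $0\le\tilde D_\alpha\le D_\alpha\le\xi/(1-\alpha)$.

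This completes the proof of the theorem. In particular, the ensemble average and the logarithm can be exchanged in the limit for every admissible $\alpha$.

## References

1. J. Kudler-Flam, V. Narovlansky and S. Ryu, *Distinguishing random and black hole microstates*, PRX Quantum 2 (2021) 040340, arXiv:2108.00011.
2. J. Kudler-Flam, *Relative entropy of random states and black holes*, Phys. Rev. Lett. 126 (2021) 171603.
3. Z. Puchała, Ł. Pawela and K. Życzkowski, *Distinguishability of generic quantum states*, Phys. Rev. A 93 (2016) 062112.
4. J. Mejía, C. Zapata and A. Botero, *The difference between two random mixed quantum states: exact and asymptotic spectral analysis*, arXiv:1511.07278.
5. L. Wei, *Average relative entropy of random states*, arXiv:2509.21846.
6. V. Kumar, K. Vasan and S. Kumar, *Exact mean and variance of the squared Hellinger distance for random density matrices*, arXiv:2409.14560.
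7. A. Laha, A. Aggarwal and S. Kumar, *Random density matrices: analytical results for mean root fidelity and mean square Bures distance*, Phys. Rev. A 104 (2021) 022438.
8. V. A. Marchenko and L. A. Pastur, *Distribution of eigenvalues for some sets of random matrices*, Math. USSR Sb. 1 (1967) 457.
9. J. W. Silverstein and Z. D. Bai, *On the empirical distribution of eigenvalues of a class of large dimensional random matrices*, J. Multivariate Anal. 54 (1995) 175.
10. P. Yaskov, *A short proof of the Marchenko–Pastur theorem*, arXiv:1506.04922.
11. U. Haagerup and S. Möller, *The law of large numbers for the free multiplicative convolution*, arXiv:1211.4457.
12. D. Voiculescu, *Multiplication of certain non-commuting random variables*, J. Operator Theory 18 (1987) 223.
13. H. Araki, *On an inequality of Lieb and Thirring*, Lett. Math. Phys. 19 (1990) 167.
14. Linfeng Wei and Lu Wei, *Variance of relative entropy over random states*, arXiv:2610.32899.
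15. J. D. Dixon, *Estimating extremal eigenvalues and condition numbers of matrices*, SIAM J. Numer. Anal. 20 (1983) 812.
16. A. W. Harrow, *The church of the symmetric subspace*, arXiv:1308.6595.
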